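# The convergence region and sharp worst-case complexity of two hybrid conjugate gradient methods with the generalized Wolfe line search

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Kong combined the DY and HS parameters, and the FR and PRP parameters, with weights $a_1,a_2\ge0$ and a restart test. They obtained global convergence when $A=a_1+2a_2<1/(1+\sigma_2)$, where $\sigma_2$ is a line search constant. For objectives with a bounded level set and a Lipschitz gradient, we determine exactly which weights guarantee descent and global convergence. For $a_1<1$ and weights strictly inside the descent region, we also determine the worst-case number of iterations needed to reach $\|g_k\|<\varepsilon$, taken over all dimensions and all admissible step sizes. Its order is $\varepsilon^{-2}$ for $A<1$ and $\varepsilon^{-3}$ for $A>1$. On the line $A=1$ the two hybrids differ. The FR–PRP method has order $\varepsilon^{-5/2}$, whereas the DY–HS method has this order for exact line searches and order $\varepsilon^{-3}$ for every fixed positive tolerance. All these cases follow from one formula whose constants remain uniform as $A$ crosses $1$ and the tolerance tends to zero.

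**Keywords:** Hybrid conjugate gradient method, Generalized Wolfe line search, Descent property, Global convergence, Worst-case complexity

## Background

### The conjugate gradient method

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable. A conjugate gradient method for minimizing $f$ has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{1}$$
where $g_k=\nabla f(x_k)$ and $\alpha_k>0$. We write
$$f_k=f(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad u_k=d_k/\|d_k\|,\quad h_k=-g_k^Td_k.$$
Thus $d_k$ is a descent direction exactly when $h_k>0$.

### Selection of step size

Fix $0<\mu\le\frac12$ and $0\le\sigma_1,\sigma_2<1$. Every step is required to satisfy
$$f_k-f_{k+1}\ge\mu\alpha_kh_k.\tag{2}$$
The two curvature conditions of Xu and Kong (2016) can be written as
$$-\sigma_1h_k\le g_{k+1}^Td_k\le\sigma_2h_k,\tag{3}$$
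$$-\sigma_1\min\{h_k,\|g_k\|^2\}\le g_{k+1}^Td_k\le\sigma_2\min\{h_k,\|g_k\|^2\}.\tag{4}$$
Condition (4) implies (3). We call the search *exact* when $\sigma_1=\sigma_2=0$.

Our results concern all sequences whose steps satisfy these conditions. We therefore do not impose relations such as $\mu<\sigma_1$, which serve to guarantee that a step exists.

### Selection of the parameter $\beta_k$

The four classical parameters used below are
$$\beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\quad\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\quad\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad\beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$
Let $a_1,a_2\ge0$ with $a_1+a_2>0$, and put $A=a_1+2a_2$. Xu and Kong (2016) take
$$\beta_k^{(1)}=a_1\beta_k^{DY}+a_2\beta_k^{HS},\qquad\beta_k^{(2)}=a_1\beta_k^{FR}+a_2\beta_k^{PRP}\tag{5}$$
when $|g_k^Tg_{k-1}|<\|g_k\|^2$, and restart with $\beta_k=0$ otherwise. This is a test of the type introduced by Powell (1977). Their main theorem gives $\liminf\|g_k\|=0$ for the first hybrid when $A<1/(1+\sigma_2)$, and they state the same result for the second.

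Some larger sufficient ranges are available. Dai and Yuan (2001a) proved convergence under the Wolfe conditions for a class containing all methods with $0\le\beta_k\le\beta_k^{DY}$. This covers the first hybrid for $A\le1$. Their three-parameter family (Dai and Yuan 2001b), analysed with restarts and a strong Wolfe search, contains the combinations with $a_1+a_2=1$.

Gilbert and Nocedal (1992) proved convergence for nonnegative parameters that become small after a short step. Dai et al. (1999) removed the sufficient descent hypothesis from that analysis, and Dai (2010) extended it to rescaled parameters. These results are qualitative. In the other direction, Powell (1984) showed that the PRP method can fail.

Nonconvex iteration bounds have been obtained for methods with safeguards on the slope or length of $d_k$; see Chan-Renous-Legoubin and Royer (2022), Neumaier et al. (2024), and Kimiaei and Babaie-Kafaki (2026). Das Gupta et al. (2023) studied FR and PRP with exact searches on strongly convex functions. The methods (5) have no such safeguards, and we know of no published sharp iteration bound for them.

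This paper has two main results. Theorem 4 gives a necessary and sufficient condition for descent and global convergence of each hybrid. Theorem 10 gives the worst-case number of iterations, under the parameter restrictions (16). If $L$ is the Lipschitz constant of the gradient, $D$ bounds the diameter of the level set, and $R=LD/\varepsilon$ is large, this number has order $R^2\Phi(R)$, where
$$\Phi(R)=\min\Big\{(1-A)_+^{-1/2},\ \ R^{1/2}+R\,(A-1)_+^{1/2}+R\,\sigma\Big\}.\tag{6}$$
Here $t_+=\max\{t,0\}$, $0^{-1/2}=\infty$, and
$$\sigma=\sigma_1+\sigma_2\ \text{ for DY–HS},\qquad\sigma=0\ \text{ for FR–PRP}.$$

## Hybrid conjugate gradient methods of DY and HS and of FR and PRP

### Preliminaries of the two methods

**Algorithm**

- *Step 1:* Choose $x_1$, and set $d_1=-g_1$ and $k=1$.
- *Step 2:* If $g_k=0$, stop. Otherwise choose $\alpha_k>0$ satisfying (2) and (3) for DY–HS, or (2) and (4) for FR–PRP.
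- *Step 3:* Set $x_{k+1}=x_k+\alpha_kd_k$ and increase $k$ by one. Compute $d_k$ from (1), (5) and the restart test, and return to Step 2.

A *run* is any finite or infinite sequence generated in this way.

For $k\ge2$ define
$$\tau_k=\frac{g_k^Tg_{k-1}}{\|g_k\|^2},\qquad r_k=\begin{cases}a_1+a_2(1-\tau_k)=A-a_2(1+\tau_k),&|\tau_k|<1,\\0,&|\tau_k|\ge1.\end{cases}\tag{7}$$
Then $\beta_k^{(1)}=r_k\beta_k^{DY}$ and $\beta_k^{(2)}=r_k\beta_k^{FR}$. We have $0\le r_k\le A$, and $r_k<A$ if $a_2>0$.

To treat the methods together, let $q_k=h_k$ for DY–HS and $q_k=\|g_k\|^2$ for FR–PRP. Set
$$l_k=-\frac{g_k^Td_{k-1}}{q_{k-1}}\in[-\sigma_2,\sigma_1],\qquad c_k=\frac{h_k}{\|g_k\|^2},\qquad\xi_k=\frac{\beta_kq_{k-1}}{q_k}.$$
Multiplying the recurrence for $d_k$ by $g_k$ gives
$$\begin{aligned}&\text{DY–HS:}&&c_k=\frac{1+(r_k-1)l_k}{1-l_k},\qquad\frac1{c_k}=1-l_k\xi_k,\qquad1-\xi_k=\frac{1-r_k}{c_k};\\&\text{FR–PRP:}&&c_k=1+r_kl_k,\qquad\xi_k=r_k.\end{aligned}\tag{8}$$
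If every step satisfies $g_{k+1}^Td_k=0$, then $c_k=1$ and the two methods coincide.

### The descent property

**Assumption H**

- H1: The function $f$ is continuously differentiable, and $\mathcal L=\{x:f(x)\le f(x_1)\}$ has diameter at most $D<\infty$.
- H2: $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal L$.

Define the *descent margin* by
$$\mathcal M=1-(A-1)\sigma_2\ \text{ for DY–HS},\qquad\mathcal M=1-A\sigma_2\ \text{ for FR–PRP}.$$

**Lemma 1** *Suppose that $\mathcal M\ge0$, and that $a_2>0$ or $a_1\le1$. Then $h_k>0$ whenever $g_k\ne0$. If $\mathcal M<0$, there is a run on a smooth function on $\mathbb R^2$ satisfying Assumption H for which $h_2<0$.*

*Proof* We have $h_1=\|g_1\|^2$. Suppose that $h_{k-1}>0$. If $r_k\le1$, then (8) gives $c_k>0$ because $|l_k|<1$. If $r_k>1$, then $a_2>0$ and $r_k<A$. Hence $1-(r_k-1)\sigma_2>0$ for DY–HS and $1-r_k\sigma_2>0$ for FR–PRP, and again $c_k>0$.

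Now let $\mathcal M<0$. Choose $g_1,g_2\in\mathbb R^2$ with $\|g_1\|=1$, $g_2^Tg_1=-\sigma_2$ and $\|g_2\|^2=\sigma_2/t$, where $0<t<1$. Set $x_2=x_1-g_1$ and $f_2=f_1-1$. A partition of unity gives a smooth $f$ that has these values and gradients and equals $\|x\|^2$ outside a disc. The step is admissible, with $l_2=-\sigma_2$ and $\tau_2=-t$. For $t$ close to $1$, (8) gives $c_2<0$. ∎

### Global convergence

Consider a run with descent directions in which $\|g_k\|\ge\varepsilon>0$ for $1\le k\le N$. Put
$$R=\frac{LD}\varepsilon,\qquad Q=\frac{L(f_1-\min f)}{\varepsilon^2},\qquad t_k=\frac{L\|s_k\|}\varepsilon,\qquad p_k=\frac{h_k}{\varepsilon\|d_k\|}.$$
Since $\mathcal L$ contains a minimizer, $R\ge1$. Conditions (2), (3) and H2 give, as in Zoutendijk (1970),
$$t_k\ge(1-\sigma_1)p_k\quad(k<N),\qquad\sum_{k<N}t_kp_k\le Q/\mu.\tag{9}$$
As $p_1\ge1$, it follows that $Q\ge\mu(1-\sigma_1)$ when $N\ge2$. From (7) and H2,
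$$r_k\le a_1+a_2t_{k-1}.\tag{10}$$

Next let
$$v_k=\frac{\varepsilon d_k}{q_k},\qquad M_k=\|v_k\|,\qquad z_k=\frac{\varepsilon g_k}{\|g_k\|^2}.$$
Then $\|z_k\|\le1$, $M_1\le1$, and
$$v_k=\xi_kv_{k-1}-\frac{\|g_k\|^2}{q_k}z_k,\qquad z_k^Tv_{k-1}=-l_k\|z_k\|^2.\tag{11}$$
Consequently $M_k^2-\xi_k^2M_{k-1}^2$ equals $(1-l_k^2\xi_k^2)\|z_k\|^2$ for DY–HS and $(1+2l_k\xi_k)\|z_k\|^2$ for FR–PRP. In both cases
$$|M_k^2-\xi_k^2M_{k-1}^2|\le(1+\xi_k)^2.\tag{12}$$

The following lemma is a quantitative version of the short-step argument of Gilbert and Nocedal (1992). It bounds $\sum p_k$, whereas (9) directly bounds only $\sum p_k^2$.

**Lemma 2** *Suppose that Assumption H holds, $a_1<1$ and $\mathcal M\ge0$. If $\|g_k\|\ge\varepsilon$ for $k\le N$, then*
$$\sum_{k<N}p_k\le CQ,\tag{13}$$
*where $C$ depends only on positive lower bounds for $\mu$, $1-a_1$, $1-\sigma_1$, $1-\sigma_2$ and an upper bound for $a_2$. Moreover, every infinite run satisfies $\liminf\|g_k\|=0$.*

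*Proof* Put $\widetilde M_k=M_k$ for DY–HS and $\widetilde M_k=M_k\max\{1,(1-\sigma_2)/c_k\}$ for FR–PRP. Then
$$1-\sigma_2\le p_k\widetilde M_k\le1+A.$$
Also $\widetilde M_k\ge M_k$, with equality if $r_k\le1$.

Call step $k$ *short* if $t_k<t_*$, where $t_*>0$ is a small constant. For a short step, (10) gives $r_{k+1}\le(1+a_1)/2$. By (8), $\xi_{k+1}\le\rho$ for a constant $\rho<1$. Hence (12) and (9) give
$$\widetilde M_{k+1}^2\le\rho^2\widetilde M_k^2+4,\qquad\widetilde M_k\ge(1-\sigma_1)(1-\sigma_2)/t_*.$$
After decreasing $t_*$, every short step therefore satisfies
$$\widetilde M_k\ge1,\qquad\widetilde M_{k+1}\le\tfrac{1+\rho}2\widetilde M_k.\tag{14}$$

Let $S=\sum_{k<N}1/\widetilde M_k$. By (9), the steps that are not short contribute at most $C'Q$ to $S$. By (14), the short steps contribute at most $\frac{1+\rho}2S+1$. This proves (13).

Suppose now that $\|g_k\|\ge\varepsilon$ for all $k$ in an infinite run. From (1) and (3),
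$$\|g_{k+1}\|^2\le h_{k+1}+\beta_{k+1}h_k.$$
Using this inequality in the manner of Dai et al. (1999), we obtain
$$\|u_{k+1}-u_k\|\le\frac{2\|g_{k+1}\|}{\max\{\|d_{k+1}\|,\beta_{k+1}\|d_k\|\}}\le2(p_k+p_{k+1}).$$
By (13), $u_k$ converges to a unit vector $u$. Eventually $u_k^Tu\ge\frac12$, so H1 gives $\sum\|s_k\|<\infty$. Thus all but finitely many steps are short, which contradicts (14). ∎

The next example shows that the condition $a_1<1$ cannot be relaxed, except at the point $(a_1,a_2)=(1,0)$. Its iterates move along a figure eight formed by two circles and their crossing tangents.

**Lemma 3** *Suppose that $a_1\ge1$ and $A>1$. There are a function $f\in C^\infty(\mathbb R^2)$ satisfying Assumption H and an infinite run of both methods such that $g_{k+1}^Td_k=0$ for all $k$ and $\|g_k\|=1$ for all $k\ge2$.*

*Proof* Let $x_1=(3,-2)$, $u_1=(0,1)$ and $x_2=(3,0)$, and let $\eta>0$ be small. Choose a smooth $f$ such that

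- $f(x)=\|x-o\|$ on the two annuli $\frac14\le\|x-o\|\le\frac32$ with centres $o=(\pm2,0)$;
- $f(x)=2-\eta u_1^T(x-x_1)$ near $x_1$;
- $f(x)=\|x\|^2$ for $\|x\|\ge10$.

Assumption H holds, and the step from $x_1$ to $x_2$ is admissible.

Suppose that $k\ge2$, that $x_k$ lies in the annulus with centre $o$, and that $g_k\perp u_{k-1}$. Let $\rho_k=\|x_k-o\|$, and let $o'$ be the other centre. Write
$$u_k=\cos\theta_k\,u_{k-1}-\sin\theta_k\,g_k,\qquad n_k=\cos\theta_k\,g_k+\sin\theta_k\,u_{k-1},$$
$$o'-o=4(\cos\omega_k\,n_k+\sin\omega_k\,u_k).$$
Here $\sin\theta_k=1/\|d_k\|$ and $\cot\theta_2=(a_1+a_2)/\eta$. We use two kinds of steps.

An *ordinary step* goes to the orthogonal projection of $o$ onto the search line. It has length $\rho_k\sin\theta_k$ and gives
$$\rho_{k+1}=\rho_k\cos\theta_k,\qquad g_{k+1}=n_k,\qquad\omega_{k+1}=\omega_k-\theta_{k+1}.$$
It satisfies (2), because $1-\cos\theta_k\ge\frac12\sin^2\theta_k$.

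A *crossing step* goes to the projection of $o'$ onto the search line. It has length $4\sin\omega_k+\rho_k\sin\theta_k$. Put
$$H_k=\rho_k(1+\cos\theta_k)-4\cos\omega_k.$$
Provided that $\frac14<\rho_k-H_k<\frac32$, this step gives $\rho_{k+1}=\rho_k-H_k$ and $g_{k+1}=-n_k$.

In the two cases $\tau_{k+1}=\pm\cos\theta_k$, so no restart occurs, and
$$\|d_{k+1}\|^2=1+r_{k+1}^2\|d_k\|^2,\qquad r_{k+1}=a_1+a_2(1\mp\cos\theta_k)\ge1.$$
Thus $\theta_k$ decreases. For small $\eta$ we have $\theta_2<1/24$, and $r_{k+1}\ge(1+A)/2>1$ at every crossing.

We now specify when to cross, assuming for the moment that $\frac12<\rho_k\le1$. Let a visit to an annulus begin at index $i$, and choose $\omega_i\in[\frac\pi2,\frac{5\pi}2)$. Take ordinary steps until the first $k$, if there is one, with $\omega_k<\frac\pi2$ and $H_k\le8\theta_i$. Then cross.

At the first index with $\omega_k<\frac\pi2$ we have $H_k\ge\frac12-4\theta_i>8\theta_i$. If $0<\omega_k\le\frac\pi3$, then $H_k\le0$. An ordinary step decreases $H_k$ by at most $\theta_i^2+4\theta_i\le5\theta_i$. Hence $\omega_k>0$ throughout the visit, and at a crossing
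$$3\theta_i\le H_k\le8\theta_i.$$
The crossing step has length in $(0,5]$, so it satisfies (2).

The angles $\theta_k$ in one visit have sum at most $8$. The visit and the crossing that ends it therefore decrease $\rho_k$ by at most $4\theta_i+8\theta_i$. The initial angles of successive visits are bounded by a geometric sequence whose sum tends to zero with $\eta$. For small $\eta$ the total decrease is less than $\frac12$. This justifies $\frac12<\rho_k\le1$ by induction, so the run continues indefinitely. ∎

Call a method *globally convergent* if, for every $f$ satisfying Assumption H, every run has descent directions at all nonstationary iterates and every infinite run satisfies $\liminf\|g_k\|=0$.

**Theorem 4** *Each of the two hybrid methods is globally convergent if and only if*
$$\mathcal M\ge0\qquad\text{and}\qquad\big[\,a_1<1\ \text{ or }\ (a_1,a_2)=(1,0)\,\big].\tag{15}$$
*When (15) fails, there is a smooth counterexample in two variables.*

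*Proof* Necessity follows from Lemmas 1 and 3. Sufficiency for $a_1<1$ follows from Lemmas 1 and 2.

Let $(a_1,a_2)=(1,0)$, and suppose that $\|g_k\|\ge\varepsilon$ for all $k$. Then $\xi_k\le1$, and (12) gives $M_k^2\le4k$. Since $p_k\ge(1-\sigma_2)/M_k$, we obtain $\sum p_k^2=\infty$, contrary to (9). ∎

## Worst-case complexity of the two methods

Fix $0<\gamma<1$. In this section we assume that
$$\min\{\mu,\ a_1+a_2,\ 1-a_1,\ 1-\sigma_1,\ 1-\sigma_2,\ \mathcal M\}\ge\gamma,\qquad a_2\le1/\gamma.\tag{16}$$
Any fixed parameters with $a_1<1$ and $\mathcal M>0$ satisfy (16) for some $\gamma$. Condition (16) does not keep $A$ away from $1$, nor $\sigma_1$ and $\sigma_2$ away from $0$.

Unless stated otherwise, the constants $c,C>0$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\gamma$.

### The upper bound

Suppose that Assumption H holds and $\|g_k\|\ge\varepsilon$ for $k\le N$. By (8) and (16), $c_k\asymp1$ and $\xi_k\lesssim1$. Also $\|g_k\|^2/q_k=1+O(\sigma)$, and $1-\xi_k$ equals $1-r_k$ times a positive factor of order one. Put $b_k=1/M_k$. Then $b_k\asymp p_k$, so (13) gives
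$$S:=\sum_{k<N}b_k\lesssim Q.\tag{17}$$

Define
$$\kappa=\min\{1,\ R^{-1/2}+(A-1)_+^{1/2}+\sigma\}.$$
For a small constant $\zeta>0$, call an index $k<N$ *high* if $b_k\le\zeta\kappa$. The first index and the restart indices are not high, since $M_k\le1$ there.

Suppose that $a_2\ge\gamma/4$. At a high index, (12) gives $\xi_kb_k/b_{k-1}=1+O(b_k^2)$. Combining this with (7), (10) and (11), we obtain
$$u_k-u_{k-1}=-b_kz_k+O(\kappa b_k),\tag{18}$$
$$b_k-b_{k-1}\ge c\,b_k(1+\tau_k)-C\kappa^2b_k,\tag{19}$$
$$\log(b_{k-1}/b_k)\le Ct_{k-1}-c,\qquad b_{k-1}\le C_1b_k.\tag{20}$$
For (19) we used $1-r_k=a_2(1+\tau_k)-(A-1)$ and $(A-1)_+\lesssim\kappa^2$. For (20) we used $\log\xi_k\le\xi_k-1$ and $r_k-1\le-\gamma+t_{k-1}/\gamma$. The constants are independent of $\zeta$ once $\zeta$ is small.

Inequality (19) says that $M_k$ can remain large only if successive gradients nearly reverse. In that case the turns in (18) cancel, as the next lemma shows.

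**Lemma 5** *Suppose that $a_2\ge\gamma/4$ and that $\zeta$ is sufficiently small, depending only on $\gamma$. If $J$ is an interval of high indices with $\sum_{k\in J}b_k\le2\zeta/\kappa$, then $\sum_{k\in J}t_k\le2R$.*

*Proof* Let $i$ be the first index of $J$, and let $j\in J$. All sums in this paragraph and the next run over $i<k\le j$. Summing (19) gives
$$\sum b_k(1+\tau_k)\lesssim\zeta\kappa.$$
By (19), the negative parts of the increments $b_k-b_{k-1}$ have sum $O(\zeta\kappa)$. Since $0<b_k\le\zeta\kappa$, it follows that $\sum|b_k-b_{k-1}|\lesssim\zeta\kappa$. Summation by parts now yields
$$\Big|\sum b_k(\|z_k\|^2-\|z_{k-1}\|^2)\Big|+\Big\|\sum b_k(z_k-z_{k-1})\Big\|\lesssim\zeta\kappa.\tag{21}$$

The identity $z_k^Tz_{k-1}=\tau_k\|z_{k-1}\|^2$ gives
$$\|z_k+z_{k-1}\|^2=\|z_k\|^2-\|z_{k-1}\|^2+2(1+\tau_k)\|z_{k-1}\|^2.$$
Hence $\sum b_k\|z_k+z_{k-1}\|^2\lesssim\zeta\kappa$. By the Cauchy–Schwarz inequality, $\sum b_k\|z_k+z_{k-1}\|\lesssim\zeta$. Together with (21), this gives $\|\sum b_kz_k\|\lesssim\zeta$. Thus $\|u_j-u_i\|\lesssim\zeta$ by (18).

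For small $\zeta$ we conclude that $u_j^Tu_i\ge\frac12$ for every $j\in J$. Projecting the steps onto $u_i$ and using H1 gives $\sum_{k\in J}\|s_k\|\le2D$. ∎

**Theorem 6** *Suppose that Assumption H and (16) hold. If a run of either method has $\|g_k\|\ge\varepsilon$ for $1\le k\le N$, then*
$$N\le1+C\,\frac{L(f_1-\min f)}{\varepsilon^2}\,\Phi\Big(\frac{LD}\varepsilon\Big).$$

*Proof* If $A<1$, then $1-\xi_k\gtrsim1-A$, so (12) gives $M_k^2\lesssim1/(1-A)$. By (17),
$$N-1\lesssim Q(1-A)^{-1/2}.$$
If $a_2<\gamma/4$, then $A\le1-\gamma/2$, and this proves the theorem because $\Phi\ge1$. It remains to show that $N-1\lesssim R\kappa S$ when $a_2\ge\gamma/4$.

Fix $\zeta$ as in Lemma 5, and note that $1/\kappa\le R\kappa$. The number of indices $k<N$ that are not high is at most $S/(\zeta\kappa)\lesssim R\kappa S$.

Let $I=\{i,\dots,j\}$ be a maximal interval of high indices, and put $S_I=\sum_{k\in I}b_k$. Divide $I$ into consecutive intervals on which the sum of $b_k$ is at most $2\zeta/\kappa$ and, except on the last one, at least $\zeta/\kappa$. Lemma 5 gives
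$$\sum_{k\in I}t_k\lesssim R(1+\kappa S_I).$$
Since $i-1$ is not high, (20) gives $b_i\ge\zeta\kappa/C_1\ge b_j/C_1$. Summing the first inequality in (20) over $i<k\le j$, we obtain
$$|I|\lesssim R(1+\kappa S_I).\tag{22}$$

There are two cases. If $b_k\ge\zeta\kappa/(2C_1)$ throughout $I$, then $|I|\lesssim S_I/\kappa\le R\kappa S_I$. Otherwise $b_k$ falls by at least $\zeta\kappa/(2C_1)$ within $I$. Then (19) implies $\kappa S_I\gtrsim1$, and (22) again gives $|I|\lesssim R\kappa S_I$. Summing over $I$ and applying (17) completes the proof. ∎

### The lower bound

Let $\mathcal N(R)$ be the supremum of all $N$ for which some run has $\|g_k\|\ge\varepsilon$ for $k\le N$. The supremum is taken over all dimensions and all functions with a globally $L$-Lipschitz gradient that satisfy H1, subject to $LD/\varepsilon\le R$.

As in Powell (1984) and Cartis et al. (2010), we prescribe the iterates first and construct the function afterwards. We use the following extension theorem (Wells 1973; see also Le Gruyer 2009). Suppose that finitely many triples $(x_i,f_i,g_i)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$ satisfy
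$$f_j\le f_i+\tfrac12(g_i+g_j)^T(x_j-x_i)+\tfrac L4\|x_i-x_j\|^2-\tfrac1{4L}\|g_i-g_j\|^2\tag{23}$$
for all $i,j$. Then they are the values and gradients of a function on $\mathbb R^n$ with an $L$-Lipschitz gradient.

Put $B=a_1+a_2$. Fix $\eta\le\gamma/2$ so that $\gamma/\eta$ is a sufficiently large absolute constant, and let $P$ be a large integer.

A *block* consists of points $x_1,\dots,x_K\in\mathbb R^4$, values $f_1,\dots,f_K$, and vectors $g_1,\dots,g_{K-1}$ with $\|g_1\|=\eta$ and $1\le\|g_k\|\le2$ for $k\ge2$. These data must obey the recurrences of the method, and its curvature condition for $k\le K-2$. The gradient at $x_K$ is left unspecified. We also require $f_{k+1}=f_k+g_k^Ts_k$, which implies (2), and
$$\|x_i-x_j\|^2\gtrsim1+|f_i-f_j|\quad(i\ne j),\tag{24}$$
$$\max_{i,j}\|x_i-x_j\|\lesssim P,\qquad\|x_K-x_1\|\gtrsim P.\tag{25}$$
The *cost* of the block is $F=1+f_1-f_K$. By (24) and (25), $F\lesssim P^2$.

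**Lemma 7** *If there is a block with $K$ points and cost $F$, then $\mathcal N(CP)\ge P^2K/F$.*

*Proof* We join $J=\lceil P^2/F\rceil$ congruent copies of the block.

*The junction.* Let $g_K,g_{K+1}$ be orthonormal vectors orthogonal to $\mathbb R^4$. Use them as the gradients at $x_K$ and $x_{K+1}$, and take two steps of length $t$. Here $t\asymp1$ is at most one twentieth of the smallest distance between points of the block. Continue to define values by $f_{k+1}=f_k+g_k^Ts_k$.

We have $g_K^Td_{K-1}=g_{K+1}^Td_K=0$ and $d_{K+1}=-g_{K+1}+Bd_K$. Put
$$u'=\frac{g_K-Bg_{K+1}}{\sqrt{1+B^2}},\qquad g_{K+2}=-\eta u'.$$
Then $g_{K+2}^Td_{K+1}=0$ and
$$|g_{K+2}^Tg_{K+1}|=\frac{\eta B}{\sqrt{1+B^2}}\ge\eta^2.$$
So the method restarts at $x_{K+2}$ in the direction $u'$, and a new block can begin there. Since $d_K^Td_{K+1}>0$, the three points $x_K,x_{K+1},x_{K+2}$ have mutual distances at least $t$.

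*Placing the copies.* Let $V=\mathbb R^4\oplus\operatorname{span}\{Bg_K+g_{K+1}\}$, which is orthogonal to $u'$. Write $x_{K+2}-x_K=Z+au'$ with $Z\in V$, so that $\|Z\|,|a|\le2t$. Set
$$Y=au_1+x_K-x_1+Z\in V.$$
Then $\|Y\|\asymp P$.

Take orthonormal vectors $E_1,E_2,\dots$, and put $O_j=\|Y\|(E_j+E_{j+1})/\sqrt2$. Let $V_j$ be spanned by $E_{j+2}-E_j$ and four further coordinate directions used for this $j$ alone. Then $V_j\perp V_{j+1}$. Choose linear isometries $I_j:V\to V_j$ with $I_jY=O_{j+1}-O_j$, and extend them by $I_ju'=I_{j+1}u_1$.

The points of copy $j$ are
$$x_{j,k}=O_j+I_j(au_1+x_k-x_1),\qquad1\le k\le K+1,$$
and their gradients are $I_jg_k$. The same formula with $k=K+2$ gives $x_{j+1,1}$. After shifting the values of each copy by a constant, the copies form a single run. We normalize its first value to zero. All points have norm $O(P)$, and all values are $O(P^2)$.

*Separation.* We check (24) for the whole run, first for points with $k\le K$. If $i\ge j+2$, then the $E_{j+1}$ coordinate is $\|Y\|/\sqrt2$ on copy $j$ and zero on copy $i$. The distance is therefore at least $cP$, which suffices. For adjacent copies, orthogonality gives
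$$\|x_{j,k}-x_{j+1,k'}\|^2=\|x_k-x_K-Z\|^2+\|x_{k'}-x_1+au_1\|^2.$$
Unless $(k,k')=(K,1)$, the choice of $t$ and (24) for the block give the required bound.

The three points of a junction were treated above. Finally, $x_{j,K+1}$ is at distance $t$ from $x_{j,K}$, and every point outside this junction is at distance at least $10t$ from $x_{j,K}$. So the remaining inequalities follow from those for $x_{j,K}$.

*The function.* The gradients have norm at most $2$, so (24) implies (23) with $L\lesssim1$. Let $\hat f$ be the resulting function, and let $\varrho\asymp P$ exceed the norms of all the points.

Take a smooth radial cutoff $\chi$ equal to $1$ for $\|x\|\le\varrho$ and to $0$ for $\|x\|\ge2\varrho$, with $\|\nabla\chi\|\lesssim P^{-1}$ and $\|\nabla^2\chi\|\lesssim P^{-2}$. On the ball of radius $2\varrho$ we have $|\hat f|\lesssim P^2$ and $\|\nabla\hat f\|\lesssim P$. Hence
$$f=\chi\hat f+(1-\chi)\|x\|^2$$
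has a gradient with Lipschitz constant $O(1)$. It interpolates the data, and its level set $\{f\le0\}$ has diameter at most $4\varrho$. The run has at least $JK$ gradients of norm at least $\eta$, which proves the lemma. ∎

Let $\Phi_0$ denote the function (6) with $\sigma$ replaced by $0$.

**Lemma 8** *For either method there is a block with $K/F\gtrsim\Phi_0(P)$.*

*Proof* Work in a plane, with $K=P$ and steps of unit length. For $k\ge2$ let $g_k$ be a unit normal to $d_{k-1}$, chosen alternately on its right and on its left.

Let $\theta_k$ be the angle between $d_{k-1}$ and $d_k$. Then $\|d_k\|=1/\sin\theta_k$ and $\tau_{k+1}=-\cos\theta_k$. No restart occurs, and
$$\cot\theta_2=\frac B\eta,\qquad\cot\theta_{k+1}=\frac{a_1+a_2(1+\cos\theta_k)}{\sin\theta_k}.$$
The map $\theta_k\mapsto\theta_{k+1}$ is increasing, so the sequence $\theta_k$ is monotone. It is bounded by $\operatorname{arccot}\gamma<\frac\pi2$. An alternating sum of a positive monotone sequence is bounded in absolute value by its largest term. Hence $u_k^Tu_1\gtrsim1$ for all $k$. Thus $\|x_i-x_j\|\asymp|i-j|$ and $|f_i-f_j|\le|i-j|$, which gives (24) and (25).

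To bound the cost, note that $\cot\theta_{k+1}\ge\frac A2(\cot\theta_k+\csc\theta_k)$. Therefore
$$\cot^2\theta_{k+1}\ge A^2\big(\cot^2\theta_k+\tfrac14\big),\qquad\cot^2\theta_{k+2}\ge\tfrac14\sum_{j=1}^kA^{2j}.$$
The last sum is at least $c\min\{k,(1-A)^{-1}\}$ if $A\le1$, and at least $kA^k$ if $A>1$. Since $f_k-f_{k+1}=\sin\theta_k$ for $k\ge2$, we obtain
$$F\lesssim\begin{cases}P^{1/2}+P(1-A)^{1/2},&A\le1,\\\min\{P^{1/2},(A-1)^{-1/2}\},&A>1.\end{cases}$$
This is the stated bound. ∎

For FR–PRP we have $\Phi=\Phi_0$. For DY–HS, the factor $\|g_k\|^2/q_k$ in (11) depends on the line search error. Alternating that error makes the left and right turns unequal, so the iterates can follow a spiral.

**Lemma 9** *There is a constant $C_*$, depending only on $\gamma$, with the following property. If $\Phi(P)\ge C_*\Phi_0(P)$, then the DY–HS method has a block with $K/F\gtrsim\Phi(P)$.*

*Proof* In this proof the implied constants are absolute. Let $\zeta$ be a small absolute constant and put $\lambda=\zeta\Phi(P)/P$. The constant $C_*\ge2$ is chosen after $\zeta$ and $\eta$.

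The hypothesis forces $\Phi_0(P)=P^{1/2}+P(A-1)_+^{1/2}$ and $\Phi(P)\le2P\sigma$. Hence
$$\lambda\le4\zeta\max\{\sigma_1,\sigma_2\},\qquad(1-A)_+(\lambda P)^2\le\zeta^2,\qquad\lambda\ge\zeta C_*\big(P^{-1/2}+(A-1)_+^{1/2}\big).\tag{26}$$
If $A\le1$, put $\omega=0$. If $A>1$, then $a_2\ge\gamma/2$, and we define $\omega>0$ by $a_2\omega^2/(1+\omega^2)=A-1$. For large $C_*$ this is possible, with $\omega\le\lambda$. In both cases $a_2/(1+\omega^2)\le\frac12$. For $A>1$ this holds because the left side equals $1-a_1-a_2$.

Let $K$ be an even integer nearest to $(\lambda P)^2$. We define gradients up to index $K$ and discard the last one at the end.

*The gradients.* Identify $\mathbb R^4$ with $\mathbb C\times\mathbb R^2$, and take $u_1\in\mathbb C$. For $k\ge2$ write
$$g_k=(G_k,g_k'),\qquad w_k=\|g_k\|^2d_k/h_k=(W_k,w_k'),\qquad W_k=m_ke^{\mathrm i\varphi_k}.$$
We take $|G_k|=1$. The vector $g_k'$ has length $\omega$ and lies alternately along the two axes of $\mathbb R^2$, with its sign chosen so that $g_k'^Tw_{k-1}'\ge0$. The vector $G_k$ lies on the right of the planar part of $d_{k-1}$ for even $k$, and on its left for odd $k$.

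It remains to prescribe $l_k$, which then determines $G_k$. Take $l_2=0$. For $k\ge3$ take
$$(l_{\rm even},l_{\rm odd})=(0,\lambda)\ \text{ if }\sigma_1\ge\lambda,\qquad(l_{\rm even},l_{\rm odd})=(-\lambda,0)\ \text{ otherwise}.$$
By (26), condition (3) holds. We have $w_2=(1+\omega^2)(B/\eta)u_1-g_2$, so $m_2\ge\gamma/\eta$ is large. Increase $C_*$ so that $\lambda P\ge100m_2$. For $k\ge3$,
$$w_k=\xi_kw_{k-1}-(1-l_k\xi_k)g_k.$$

We show by induction that $0<\xi_k\le1$ and
$$\tfrac14\le m_k^2-m_{k-1}^2\le2\qquad(3\le k\le K).\tag{27}$$
As long as $0<\xi_k\le1$, the sign rule keeps both coordinates of $w_k'$ in $[-2\omega,2\omega]$. Consequently the planar inner products satisfy
$$l_k':=-G_k\cdot W_{k-1}=l_k+O(\omega^2),\qquad j_k:=-G_k\cdot W_k=1+O(\omega^2).$$
Put $\theta_k'=\arcsin(l_k'/m_{k-1})$ and $\theta_k=\arcsin(j_k/m_k)$. The angle between $G_k$ and $-G_{k-1}$ is $\theta_{k-1}+\theta_k'$, which lies in $(0,1.1/m_{k-1})$. So there is no restart, and the choice of $\omega$ gives
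$$1-r_k=(1-A)_++\frac{a_2}{1+\omega^2}\big(1-\cos(\theta_{k-1}+\theta_k')\big).$$
By the induction hypothesis $m_{k-1}^2\le3(\lambda P)^2$. Thus (26) and (8) give $0<\xi_k\le1$ and $(1-\xi_k^2)m_{k-1}^2\le0.65$. Resolving $W_k$ along and across $G_k$ yields
$$m_k^2=j_k^2+\xi_k^2(m_{k-1}^2-l_k'^2),$$
and (27) follows. In particular, $m_K\asymp\lambda P$ and $m_K\ge2m_2$.

*The directions.* Put $\nu_k=\arcsin(1/m_k)$. Then
$$\varphi_k-\varphi_{k-1}=(-1)^k(\theta_k-\theta_k')=(-1)^k(1-l_k-e_k)\nu_k,$$
where $e_k=O(\omega^2+\lambda/m_k^2)$, so that $|e_k|\le\lambda/10$.

We separate the alternating part from the drift. Define $\rho_K=\nu_K/2$ and $\rho_{k-1}=\nu_k-\rho_k$. By (27), the differences $\nu_{k-1}-\nu_k$ are positive, and consecutive ones have ratio at most $9$. Hence
$$\rho_{k-2}-\rho_k=\nu_{k-1}-\nu_k\ge\tfrac1{10}(\nu_{k-2}-\nu_k).$$
Backward induction gives $\nu_k/10\le\rho_k\le\nu_k$.

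Let $\psi_k=\varphi_k-(-1)^k\rho_k$. Then $\psi_k-\psi_{k-1}=-(-1)^k(l_k+e_k)\nu_k$. For even $k$ it follows that
$$\tfrac12\lambda\nu_k\le\psi_{k+2}-\psi_k\le2\lambda\nu_k,\qquad|\psi_{k+1}-\psi_k|\le2\lambda\nu_k.\tag{28}$$
Since $\lambda$ is small, the interval $[\psi_k,\psi_{k+2}]$ lies inside $(\varphi_{k+1},\varphi_k)$, at distance at least $\nu_k/20$ from both ends. Also $\varphi_k-\varphi_{k+1}\le2\nu_k$.

Rotate the plane so that $\psi_2=\lambda m_2$. By (27) and (28), for even $i<j$,
$$\psi_j\asymp\lambda m_j,\qquad\psi_j-\psi_i\asymp\lambda(m_j-m_i).\tag{29}$$

*The points.* Consider the involute of a circle
$$\Gamma(\psi)=\lambda^{-2}(1-\mathrm i\psi)e^{\mathrm i\psi},\qquad\Gamma'(\psi)=\lambda^{-2}\psi e^{\mathrm i\psi},\qquad|\Gamma(\psi)|=\lambda^{-2}\sqrt{1+\psi^2}.$$
For even $k$, the chord $\Gamma(\psi_{k+2})-\Gamma(\psi_k)$ has length of order one by (28) and (29). Its argument lies in $[\psi_k,\psi_{k+2}]$. By the law of sines it equals
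$$\ell_ke^{\mathrm i\varphi_k}+\ell_{k+1}e^{\mathrm i\varphi_{k+1}},\qquad\ell_k\asymp\ell_{k+1}\asymp1.$$
Set $x_2=(\Gamma(\psi_2),0)$, $x_1=x_2-u_1$, and $s_k=\ell_kw_k/m_k$ for $k\ge2$. The planar part of $x_k$ is then $\Gamma(\psi_k)$ for every even $k$. For $k\ge2$ we have $f_k-f_{k+1}\asymp1/m_k\asymp m_{k+1}-m_k$. Therefore $F\lesssim\lambda P$, and $K/F\gtrsim\lambda P=\zeta\Phi(P)$.

To check (24), let $i<j$, and round $i,j$ up to even indices $i',j'$. Put $\delta=\psi_{j'}-\psi_{i'}$. If $\delta\le1$, the planar parts of $s_i,\dots,s_{j-1}$ make angles of at most $1.1$ with a fixed direction. Hence
$$\|x_j-x_i\|\gtrsim j-i\gtrsim1+|f_i-f_j|.$$
If $\delta>1$, comparing the moduli of the planar parts gives
$$\|x_j-x_i\|\ge(\sqrt2-1)\lambda^{-2}\delta-O(1)\gtrsim\lambda^{-2}\delta.\tag{30}$$
By (29), $|f_i-f_j|\lesssim1+\delta/\lambda$. So (24) holds in both cases.

Finally, $\psi_K-\psi_2\asymp\lambda^2P$, which is large by (26). Thus (30) gives $\|x_K-x_1\|\gtrsim P$. The planar parts have modulus $O(\lambda^{-2}+P)=O(P)$. The other components have norm $O(\omega\sum1/m_k)=O(P)$. This proves (25). ∎

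**Theorem 10** *Suppose that (16) holds. There are constants $c,C,R_0>0$, depending only on $\gamma$, such that for either hybrid method and every $R\ge R_0$,*
$$c\,R^2\Phi(R)\le\mathcal N(R)\le C\,R^2\Phi(R).$$

*Proof* For a globally Lipschitz gradient, $f_1-\min f\le LD^2/2$. The upper bound therefore follows from Theorem 6.

For the lower bound, take $P=\lfloor c'R\rfloor$ with a small constant $c'$, so that $\Phi(P)\asymp\Phi(R)$. Use Lemma 8 if $\Phi(P)<C_*\Phi_0(P)$, and Lemma 9 otherwise. In each case there is a block with $K/F\gtrsim\Phi(R)$. Lemma 7 completes the proof. ∎

Table 1 lists the consequences for fixed parameters.

**Table 1** Worst-case order as $\varepsilon\to0$, for fixed $L$, $D$ and fixed parameters with $a_1<1$ and $\mathcal M>0$

| Weights | DY–HS, $\sigma_1+\sigma_2>0$ | DY–HS, exact search | FR–PRP |
|---|---|---|---|
| $a_1+2a_2<1$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
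| $a_1+2a_2=1$ | $\varepsilon^{-3}$ | $\varepsilon^{-5/2}$ | $\varepsilon^{-5/2}$ |
| $a_1+2a_2>1$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |

## Conclusion

Theorem 4 replaces the sufficient condition $a_1+2a_2<1/(1+\sigma_2)$ by the exact condition (15). Theorem 10 shows that the convergence region contains a second threshold, $A=1$, at which the worst-case exponent changes.

Formula (6) also describes this transition. Under (16), the FR–PRP method has order $R^{5/2}$ precisely in the window $|A-1|=O(1/R)$. On the line $A=1$, the DY–HS method has this order precisely when $\sigma_1+\sigma_2=O(R^{-1/2})$.

The weights allowed by Xu and Kong lie in the region $A<1$. There the order is $\varepsilon^{-2}$, which is optimal for first-order methods in unrestricted dimension (Carmon et al. 2020). The convex combinations $a_1+a_2=1$ from the family of Dai and Yuan (2001b) have $A=1+a_2$. With the present restart test and $\mathcal M>0$, they lie in the region of order $\varepsilon^{-3}$ whenever $a_2>0$.

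Our lower bounds use a dimension that grows with $R$, and they use admissible steps that a particular line search routine need not select. We have not determined the complexity in a fixed dimension, on the boundary $\mathcal M=0$, or at the point $(a_1,a_2)=(1,0)$.

## References

Carmon Y, Duchi JC, Hinder O, Sidford A (2020) Lower bounds for finding stationary points I. Math Program 184:71–120

Cartis C, Gould NIM, Toint PL (2010) On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J Optim 20:2833–2852

Chan-Renous-Legoubin R, Royer CW (2022) A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. EURO J Comput Optim 10:100044

Dai YH (2010) Convergence analysis of nonlinear conjugate gradient methods. In: Optimization and regularization for computational inverse problems and applications. Springer, Berlin, pp 157–181

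Dai YH, Han J, Liu G, Sun D, Yin H, Yuan Y (1999) Convergence properties of nonlinear conjugate gradient methods. SIAM J Optim 10:345–358

Dai YH, Yuan Y (2001a) An efficient hybrid conjugate gradient method for unconstrained optimization. Ann Oper Res 103:33–47

Dai YH, Yuan Y (2001b) A three-parameter family of nonlinear conjugate gradient methods. Math Comp 70:1155–1167

Das Gupta S, Freund RM, Sun XA, Taylor A (2023) Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530

Gilbert JC, Nocedal J (1992) Global convergence properties of conjugate gradient methods for optimization. SIAM J Optim 2:21–42

Kimiaei M, Babaie-Kafaki S (2026) Safeguarded learning-assisted nonlinear conjugate gradient methods. arXiv:2611.25707

Le Gruyer E (2009) Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. Geom Funct Anal 19:1101–1118

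Neumaier A, Kimiaei M, Azmi B (2024) Globally linearly convergent nonlinear conjugate gradients without Wolfe line search. Numer Algorithms 97:1607–1633

Powell MJD (1977) Restart procedures for the conjugate gradient method. Math Program 12:241–254

Powell MJD (1984) Nonconvex minimization calculations and the conjugate gradient method. In: Numerical analysis. Lecture Notes in Mathematics 1066. Springer, Berlin, pp 122–141

Wells JC (1973) Differentiable functions on Banach spaces with Lipschitz derivatives. J Differ Geom 8:135–152

Xu X, Kong F (2016) New hybrid conjugate gradient methods with the generalized Wolfe line search. SpringerPlus 5:881

Zoutendijk G (1970) Nonlinear programming, computational methods. In: Integer and nonlinear programming. North-Holland, Amsterdam, pp 37–86
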